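\documentclass[a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\gcc}{\textup{\texttt{gcc}}}
\newcommand{\softgcc}{\textup{\texttt{soft\_gcc}}}
\newcommand{\softad}{\textup{\texttt{soft\_alldifferent}}}
\newcommand{\card}[1]{\left| #1 \right|}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\reach}{\rightsquigarrow}
\renewenvironment{proof}{\noindent{\bf Proof.}}{\mbox{}\hfill$\Box$\par\medskip}

\title{Global Warming without Flow Theory \\
(A Short Proof for the Soft Cardinality Constraint)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Van Hoeve, Pesant and Rousseau characterized domain consistency of the
value-based soft global cardinality constraint by shortest paths in a
residual graph. We give a short proof that quotes no result on flows or
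matchings: a single inequality yields a formula for the least violation
compatible with each variable-value pair. The theorem is proved with source
and sink identified in the residual graph, a correction that we show to be
needed. Given an optimal assignment, the formula filters all domains in
linear time.
\end{abstract}

\section{Introduction}
\label{intro}

A common way to handle an over-constrained problem in Constraint Programming
is to let some constraints be violated, and to bound the violation of each by
a cost variable \cite{petit}. To filter such a soft constraint one must know,
for every variable and every value in its domain, how small the violation can
be when the variable takes that value.

Van Hoeve, Pesant and Rousseau \cite{hpr} (see also \cite{hpr2}) studied this
question for R\'egin's global cardinality constraint (\gcc) \cite{regin96}.
Their central result \cite[Theorem~4]{hpr} answers it for the
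\emph{value-based} violation measure, in terms of a minimum-cost flow and
shortest paths in its residual graph. Their proof quotes the decisive step
from flow theory \cite{ahuja}: forcing an arc into an optimal flow raises the
cost by the length of a shortest return path. The standard proof of that step
decomposes the difference of two flows into circuits, and the integrality
theorem is used to pass from flows to assignments.

A second approach is due to Zanarini, Milano and Pesant \cite{zmp}. They treat
the upper and the lower bounds by separate maximum matchings, and obtain a
simpler and faster algorithm. Schaus, Van Hentenryck and Zanarini \cite{svz}
found that it can miss domain consistency when some bounds are zero, and
repaired its filtering conditions.

In this paper we argue directly on assignments. For a given variable-value
pair we write down a price for each value. Adding up these prices, once by
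values and once by variables, bounds the violation from below, and moving
variables along one path or circuit attains the bound. The argument needs no
flow decomposition, integrality theorem, duality theorem or matching theorem.
It uses only the convexity of the penalty, so overflow, underflow and zero
bounds do not give rise to separate cases.

Several ingredients are known. Improving paths for convex load costs appear in
the work of Harvey, Ladner, Lov\'asz and Tamir on semi-matchings \cite{hllt}.
Certifying optimality by prices is classical, and our function $P$ is
essentially the dual solution that Frank and Murota construct for separable
convex minimization \cite[Section~4.3]{fm}. The shape of our formula, and its
evaluation by strongly connected components, go back to van Hoeve's flow-based
treatment of \softad\ \cite{vh}, which \cite{hpr} applies to the \gcc\ when
all lower bounds are zero. The step we add is to glue $P$ to its mirror image
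$Q$ along a reachability set. This gives an exact certificate for the forced
pair and takes the place of the quoted flow theorem.

Section~\ref{background} fixes the definitions. Section~\ref{gcc} proves the
formula and deduces the theorem of \cite{hpr}, in which source and sink must
be identified. Section~\ref{filter}, which the proof does not need, gives the
resulting algorithms, and Section~\ref{conclusion} concludes. The results of
\cite{hpr} on the \texttt{regular} constraint are independent of that theorem
and are not treated here.

\section{Background}
\label{background}

Let $X=\{x_1,\dots,x_n\}$ be variables with nonempty finite domains
$D_1,\dots,D_n$. Put $D_X=\bigcup_i D_i$ and $m=\sum_i\card{D_i}$. Each value
$e\in D_X$ has integer bounds $0\le l_e\le u_e$. An \emph{assignment} is a
tuple $a\in D_1\times\dots\times D_n$, and $N_e(a)=\card{\{i\mid a_i=e\}}$ is
the \emph{load} of $e$ under $a$. We write $k^+=\max(k,0)$.

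\begin{definition}[Value-based soft \gcc\ \cite{hpr}]\label{def:val}
The violation of an assignment $a$ is
\[
V(a)=\sum_{e\in D_X}\varphi_e(N_e(a)),\qquad\text{where}\quad
\varphi_e(k)=(l_e-k)^+ + (k-u_e)^+ .
\]
For a cost variable $z$ with nonempty finite domain $D_z$, the solutions of
$\softgcc[{\rm val}](X,l,u,z)$ are the pairs $(a,\zeta)$ with $\zeta\in D_z$
and $V(a)\le\zeta$.
\end{definition}

\begin{definition}[Domain consistency]
A constraint is domain consistent if every value in the domain of each of its
variables is taken by that variable in some solution.
\end{definition}

For $d\in D_i$ let $\opt(i,d)=\min\{V(b)\mid b_i=d\}$, where $b$ ranges over
assignments. By definition, $\softgcc[{\rm val}]$ is domain consistent exactly
when
\begin{equation}\label{eq:dc}
\min D_z\ge\min_b V(b)\quad\text{and}\quad
\opt(i,d)\le\max D_z\ \text{ for all $i$ and all $d\in D_i$.}
\end{equation}
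The task is therefore to determine $\opt(i,d)$.

All graphs are directed and may have parallel arcs. Paths and circuits do not
repeat vertices, and a path may consist of a single vertex.

\section{Soft Global Cardinality Constraint}
\label{gcc}

In Sections~\ref{graph} and~\ref{formula} we use only that each $\varphi_e$ is
\emph{convex} on the integers, meaning that $\varphi_e(k+1)-\varphi_e(k)$ is
nondecreasing in $k$.

\subsection{Graph Representation}
\label{graph}

Fix an assignment $a$. For a value $e$ with load $k=N_e(a)$, let
\[
p(e)=\varphi_e(k+1)-\varphi_e(k),\qquad q(e)=\varphi_e(k)-\varphi_e(k-1).
\]
So $p(e)$ is paid when $e$ gains a variable and $q(e)$ is saved when it loses
one. By convexity $q\le p$.

\begin{definition}[Move graph]
The move graph of $a$ has vertex set $D_X$ and an arc $(a_i,e)$, labeled
$x_i$, for each $i$ and each $e\in D_i\setminus\{a_i\}$. We write $c\reach e$
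if it contains a path from $c$ to $e$.
\end{definition}

The arcs of a path or circuit have distinct tails, hence distinct labels. We
can thus \emph{shift} along it, by reassigning each label to the head of its
arc. A shift along a circuit changes no load. A shift along a path from $c$ to
$e\ne c$ changes only the loads of $c$ and $e$, and adds $p(e)-q(c)$ to $V$.
Hence an assignment that minimizes $V$ is \emph{stable}, by which we mean that
\[
q(c)\le p(e)\quad\text{whenever } c\reach e .
\]
Define the least payment downstream and the greatest saving upstream of a
value $v$:
\[
P(v)=\min\{p(e)\mid v\reach e\},\qquad Q(v)=\max\{q(c)\mid c\reach v\}.
\]
Since $\reach$ is transitive, neither $P$ nor $Q$ decreases along an arc, and
for stable $a$ we have
\begin{equation}\label{eq:sandwich}
q\le Q\le P\le p .
\end{equation}

\subsection{Cost Evaluation}
\label{formula}

\begin{theorem}\label{thm:formula}
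Let $a$ be a stable assignment. Then $a$ minimizes $V$, and for all $i$ and
$d\in D_i$,
\[
\opt(i,d)=V(a)+
\begin{cases}
0 & \text{if } d\reach a_i,\\
P(d)-Q(a_i) & \text{otherwise.}
\end{cases}
\]
If $d\ne a_i$, this value is attained by one shift that uses the arc $(a_i,d)$
labeled $x_i$.
\end{theorem}
\begin{proof}
Let $R=\{e\mid d\reach e\}$. Define prices $y=P$ on $R$ and $y=Q$ outside $R$.
No arc leaves $R$ and $Q\le P$, so $y$ does not decrease along any arc. By
(\ref{eq:sandwich}) we have $q\le y\le p$, so convexity gives, for every
assignment $b$,
\begin{equation}\label{eq:key}
V(b)-V(a)\;\ge\;\sum_{e\in D_X}y(e)\bigl(N_e(b)-N_e(a)\bigr)
\;=\;\sum_{j=1}^n\bigl(y(b_j)-y(a_j)\bigr).
\end{equation}
Each term on the right is nonnegative, because $b_j=a_j$ or $(a_j,b_j)$ is an
arc. Thus $a$ minimizes $V$. If $b_i=d$ and $a_i\notin R$, the $i$th term is
$P(d)-Q(a_i)$. This proves the lower bound in both cases.

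If $d=a_i$, then $a$ attains the bound, so let $d\ne a_i$. If $a_i\in R$, the
arc $(a_i,d)$ lies on a circuit, along which we shift. If $a_i\notin R$, take a
path from some $c$ to $a_i$ with $q(c)=Q(a_i)$, and a path from $d$ to some $e$
with $p(e)=P(d)$. The first lies outside $R$ and the second inside $R$, so the
arc $(a_i,d)$ joins them into a path. Shifting along it adds $P(d)-Q(a_i)$
to~$V$.
\end{proof}

\begin{example}
Let $D_1=\{1,2\}$, $D_2=\{2,3\}$, $D_3=\{3\}$, $l=(0,1,1)$ and $u=(1,1,1)$.
The assignment $a=(1,2,3)$ has violation $0$, and its move graph is the path
$1,2,3$. Here $q=(0,-1,-1)$, $Q=(0,0,0)$ and $P=p=(1,1,1)$. For $x_2=3$ the
prices are $y=(0,0,1)$, and $\opt(2,3)=1$. Moving $x_2$ alone would cost $2$.
The shift along the whole path gives $(2,3,3)$, of violation $1$.
\end{example}

\subsection{Value-Based Violation and Shortest Paths}
\label{flow}

Theorem~\ref{thm:formula} and (\ref{eq:dc}) already characterize domain
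consistency. It remains to express this in the language of \cite{hpr}. The
graph $\G=\G_{\rm val}$ of that paper has vertex set $X\cup D_X\cup\{s,t\}$
and the following arcs.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c}
\hline
arc & demand & capacity & cost\\
\hline
$(s,x_i)$ & $1$ & $1$ & $0$\\
$(x_i,e)$ for $e\in D_i$ & $0$ & $1$ & $0$\\
ordinary arc $(e,t)$ & $l_e$ & $u_e$ & $0$\\
underflow arc $(s,e)$ & $0$ & $l_e$ & $1$\\
overflow arc $(e,t)$ & $0$ & $\infty$ & $1$\\
\hline
\end{tabular}
\end{center}
A \emph{flow} $f$ puts on each arc a real amount between its demand and its
capacity, and is conserved at all vertices other than $s$ and $t$. Its cost is
the total amount on the underflow and overflow arcs. The \emph{residual graph}
$\G^f$ contains each arc on which $f$ is below capacity, and the reverse, with
negated cost, of each arc on which $f$ is above demand.

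The amount sent from $s$ to $t$ varies with the underflow, and the residual
graph must allow for this. We therefore \emph{identify $s$ and $t$} into one
vertex $r$. The flows and their costs remain the same, and conservation at $r$
follows from conservation elsewhere. The identification is not made in
\cite{hpr}, but without it the theorem fails.

\begin{example}
Let $n=1$, $D_1=\{1,2\}$, $l=(1,0)$, $u=(1,1)$ and $D_z=\{0,1\}$. The two
assignments have violations $0$ and $1$, so the constraint is domain
consistent. The minimum-cost flow follows $s,x_1,1,t$. If $s$ and $t$ are kept
apart, all residual arcs from the value $2$ go to $t$ and none leaves $t$, so
there is no path from $2$ to $x_1$. After the identification, the path
$2,r,1,x_1$ has the correct cost~$1$.
\end{example}

\begin{theorem}[Theorem~4 of \cite{hpr}, with $s$ and $t$ identified]
\label{thm:main}
Let $f$ be any minimum-cost flow in $\G$, and let $\SP(d,x_i)$ be a shortest
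path from $d$ to $x_i$ in $\G^f$. The constraint
$\softgcc[{\rm val}](X,l,u,z)$ is domain consistent exactly when
$\min D_z\ge\cost(f)$ and
\[
\cost(f)+\cost(\SP(d,x_i))\le\max D_z\quad\text{for all $i$ and all $d\in D_i$.}
\]
\end{theorem}
\begin{proof}
An integral flow selects an assignment $b$, by the arcs $(x_j,b_j)$ that it
uses. With $k=N_e(b)$, conservation at $e$ forces at least $(l_e-k)^+$ onto
the underflow arc and at least $(k-u_e)^+$ onto the overflow arc. So the flow
costs at least $V(b)$. Equality holds for exactly one flow $f_b$ selecting
$b$: it carries these two amounts, and the median of $l_e,k,u_e$ on the
ordinary arc.

Suppose that $f$ is integral; Lemma~\ref{lem:frac} below shows that this loses
nothing. Then $f=f_a$ for an assignment $a$ minimizing $V$, and
$\cost(f)=V(a)$. By (\ref{eq:dc}) it suffices to show that
\begin{equation}\label{eq:sp}
V(a)+\cost(\SP(d,x_i))=\opt(i,d).
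\end{equation}
The only residual arc entering $x_i$ is $(a_i,x_i)$, of cost $0$, which
settles the case $d=a_i$. Let $d\ne a_i$. Any residual path from $d$ to $x_i$
forms a circuit with the arc $(x_i,d)$. Sending one unit around it gives an
integral flow that uses $(x_i,d)$, and so costs at least $\opt(i,d)$. This
proves ``$\ge$''.

For ``$\le$'', let $b$ result from the shift in Theorem~\ref{thm:formula}.
Each arc $(a_j,b_j)$ of the shift corresponds to the residual path
$a_j,x_j,b_j$. If the shift runs along a path from $c$ to $e$, then at each of
$c$ and $e$ exactly one of the three arcs joining it to $r$ changes, by one
unit, and this supplies residual arcs $(e,r)$ and $(r,c)$. Thus $f_b$ always
arises from $f_a$ by sending one unit around a residual circuit through
$(x_i,d)$. Deleting that arc leaves a path from $d$ to $x_i$ of cost
$V(b)-V(a)=\opt(i,d)-V(a)$.
\end{proof}

The next lemma is a standard fact, needed only because the definition of a
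flow admits fractional amounts. We prove it for completeness.

\begin{lemma}\label{lem:frac}
Some minimum-cost flow in $\G$ is integral, and all minimum-cost flows give
the same residual distances.
\end{lemma}
\begin{proof}
Let $a$ minimize $V$ and let $g$ be any flow. As above,
$\cost(g)\ge\sum_e\varphi_e(\sum_j g(x_j,e))$. Each $\varphi_e$ is convex on
the reals and linear between consecutive integers, so the computation
(\ref{eq:key}) with $y=P$ gives
\[
\cost(g)-V(a)\ge\sum_j\sum_{e\in D_j}g(x_j,e)\bigl(P(e)-P(a_j)\bigr)\ge0 .
\]
Hence $f_a$ has minimum cost.

Let $f$ and $g$ both have minimum cost. Neither residual graph has a negative
circuit, since sending a little flow around it would lower the cost. Orient
each arc on which $f$ and $g$ differ in the direction of $g-f$. These arcs lie
in $\G^f$, their reverses lie in $\G^g$, and they include every arc $\alpha$
of $\G^f$ that is missing from $\G^g$. Such an $\alpha$ lies on a circuit $C$
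of these arcs; otherwise $g-f$ would enter, but not leave, the set that they
reach from the head of $\alpha$. Both $C$ and its reverse have nonnegative
cost, so $C$ has cost $0$. The reverse of $C-\alpha$ is then a path in $\G^g$
with the same ends and cost as $\alpha$. So distances in $\G^g$ are at most
those in $\G^f$, and by symmetry they are equal.
\end{proof}

\section{Cost-Based Filtering}
\label{filter}

The set $D_X$ over which violations are summed is kept fixed while values are
pruned.

\subsection{Value-Based Violation}

\begin{corollary}\label{cor:val}
An assignment minimizing the value-based violation can be found in $O(nm)$
time. Given one, $\softgcc[{\rm val}]$ can be made domain consistent, or shown
to have no solution, in $O(m)$ time.
\end{corollary}
\begin{proof}
The move graph has at most $m$ vertices and $m$ arcs, so its strongly
connected components can be found in $O(m)$ time \cite{tarjan}. The functions
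$P$ and $Q$ are constant on components, and each is computed in one pass over
the components, in reverse topological and topological order respectively.

Start from any assignment. While $q(c)>P(c)$ for some $c$, shift along a path
from $c$ to a value $e$ with $p(e)=P(c)$. Each round takes $O(m)$ time and
lowers $V$ by at least $1$. Reassigning one variable changes $V$ by at most
$2$, so there are at most $2n$ rounds. The final assignment $a$ is stable,
hence optimal.

For $d\in D_i$ we have $d\reach a_i$ exactly when $d$ and $a_i$ lie in the
same component. Theorem~\ref{thm:formula} therefore gives each $\opt(i,d)$ in
constant time. If $V(a)>\max D_z$ there is no solution. Otherwise delete the
values below $V(a)$ from $D_z$, and delete $d$ from $D_i$ if
$\opt(i,d)>\max D_z$. These are exactly the values that occur in no solution,
so one pass suffices.
\end{proof}

The total time improves on the bound $O(m(m+n\log n))$ of \cite{hpr}. It does
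not reach the $O(\sqrt{n}\,m)$ of the matching-based algorithms
\cite{zmp,svz}, which compute the optimum faster.

\subsection{Variable-Based Violation}

Assume that $\sum_e l_e\le n\le\sum_e u_e$. The constraint
$\softgcc[{\rm var}]$ is defined as in Definition~\ref{def:val}, with $V(a)$
replaced by the least number of variables that must be reassigned, to
arbitrary values of $D_X$, to meet all bounds. Write
$V=V_{\rm o}+V_{\rm u}$, where $V_{\rm o}$ collects the terms $(k-u_e)^+$ and
$V_{\rm u}$ the terms $(l_e-k)^+$.

\begin{corollary}
If $\sum_e l_e\le n\le\sum_e u_e$, then given an assignment $a$ minimizing
$V$, $\softgcc[{\rm var}]$ can be made domain consistent, or shown to have no
solution, in $O(m)$ time.
\end{corollary}
\begin{proof}
The variable-based violation equals $\max(V_{\rm o},V_{\rm u})$. This is
Lemma~1 of \cite{hpr}, and we recall why. One reassignment lowers each sum by
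at most $1$. If both sums are positive, moving a variable from an overfull
value to an underfull one lowers both. If only one is positive, the assumption
provides a value with load below $u_e$ to receive a variable, or a value with
load above $l_e$ to give one up, so that this sum drops and the other stays
zero.

Both $V_{\rm o}$ and $V_{\rm u}$ are sums of convex functions of the loads.
Their functions $p$ and $q$ arise from those of $V$ by applying
$\max(\cdot,0)$ and $\min(\cdot,0)$ respectively. These maps are
nondecreasing. Hence $a$ is stable for both sums, and the values $c$ and $e$
chosen for $V$ in the proof of Theorem~\ref{thm:formula} are valid choices for
both. So $a$ minimizes both sums, and a single assignment minimizes both
subject to $x_i=d$. The least variable-based violation with $x_i=d$ is thus
the larger of the two values that Theorem~\ref{thm:formula} gives for
$V_{\rm o}$ and $V_{\rm u}$. Now filter as in Corollary~\ref{cor:val}.
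\end{proof}

\section{Conclusion}
\label{conclusion}

We have proved the domain consistency theorem for the value-based \softgcc,
with source and sink identified, from inequality (\ref{eq:key}) and one shift.
The same argument certifies an optimal assignment, gives the least violation
for every variable-value pair, and produces an assignment attaining it.

Since Theorem~\ref{thm:formula} needs only convexity, it also applies to the
nonnegatively weighted overflows used to aggregate soft constraints in
\cite[Section~5]{hpr}, and to the \softad\ constraint of \cite{vh}, for which
$\varphi_e(k)=k(k-1)/2$.

\end{document}
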